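# Sparse Representer Theorems for Large-Margin Classification in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Representer theorem of Der and Lee expands the maximum-margin hyperplane of a uniformly smooth, uniformly convex Banach space over all $m$ training points. We show that, at the price of an arbitrarily small fraction of the margin, polylogarithmically many points suffice. The space need only have non-trivial Rademacher type, and this condition is also necessary. The sparse classifier is obtained from the usual hard-margin program by randomizing its right-hand sides. In uniformly smooth spaces we remove the dependence on $m$, at a cost only polylogarithmic in the smoothness parameter. For renormings of $L^p$, $1<p\le 2$, we determine the worst-case trade-off between margin and number of support vectors up to a constant factor.

## 1 Introduction

Support Vector Machines owe their usefulness to two facts: the classifier is a combination of the training points, and often few points take part. The first fact is now well understood beyond Hilbert spaces. Der and Lee [8, Theorem 6] proved that in a uniformly smooth and uniformly convex Banach space the maximum-margin classifier is

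$$\operatorname{sgn}(\langle w,x\rangle+b),\qquad w=\sum_{i=1}^m\alpha_ix_i, \tag{1}$$

where $\langle\cdot,\cdot\rangle$ is the semi-inner-product of the space. Related theorems hold without smoothness or convexity assumptions [14, 20, 27, 28]. They do not supply the second fact. Indeed, the exact optimum may use every point, as it does for orthonormal data and, typically, in very high dimension [15].

One must therefore give up some margin. Suppose the data have norm at most $R$ and optimal margin $\gamma$. In Hilbert space, margin $(1-\varepsilon)\gamma$ is attainable with $O(R^2/\varepsilon\gamma^2)$ terms [10, 13]. Similar greedy methods work for $p$-norms [11] and in uniformly smooth spaces [9, 26]. Their bounds are governed by the modulus of smoothness, and say nothing once the norm has a corner.

Without smoothness, Maurey's lemma [22] still gives a short combination $w$ close to the optimal one in any space of non-trivial type. See [16] for optimal rates and [7, 23] for non-smooth algorithms. This approximates the *value* of the margin. But $w\mapsto\langle w,\cdot\rangle$ is no longer uniformly continuous, and the classifier (1) built from such a $w$ may misclassify the data. A similar distinction between two kinds of core-set is drawn in [4]. One can also replace the norm by a smooth surrogate, but the resulting classifier is then not of the form (1) for the given space.

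When does a short expansion (1) with nearly optimal margin exist? This paper shows that it does exactly when the space has non-trivial type. For type $p>1$ with constant $T$, and $1/p+1/q=1$, we prove that

$$\Big\lceil\Big(\frac{800\,TR\log(em)}{\varepsilon\gamma}\Big)^{q}\Big\rceil \tag{2}$$

terms give margin at least $(1-\varepsilon)\gamma$. In every other space, more than half the sample may be needed merely to separate the data. Thus sparse representation is possible in the same spaces in which margin classes are learnable [1, 12]. To our knowledge, (2) is the first dimension-free bound for (1) that is polylogarithmic in $m$ and uses no smoothness.

Section 2 recalls the tools we need. Sections 3.1–3.3 introduce a program with random thresholds, count its active constraints, and deduce (2). Section 3.4 returns to uniformly smooth spaces and improves exponentially on the way greedy bounds depend on smoothness. Section 3.5 sharpens the logarithm for renormings of $L^p$, and Section 3.6 gives the lower bounds.

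## 2 Semi-Inner-Products and Type

Throughout, $\mathcal X$ is a real Banach space, $|\cdot|_p$ is the $\ell_p$ norm of a scalar vector, and $\sigma_j$ are independent uniform signs. The letters $c,C$ denote positive absolute constants.

**Definition 1.** *The duality map is $J(w)=\{f\in\mathcal X^*: f(w)=\|w\|^2=\|f\|^2\}$. A semi-inner-product (s.i.p.) is a choice of $\langle w,\cdot\rangle\in J(w)$, homogeneous in $w$ [8, 18].*

Every element of $J(w)$ occurs for some s.i.p. If $\mathcal X$ is smooth, $J(w)$ is a single functional and the s.i.p. is unique.

**Definition 2.** *The space $\mathcal X$ has type $p\in(1,2]$ with constant $T\ge1$ if $\mathbb E\|\sum_j\sigma_ju_j\|\le T(\sum_j\|u_j\|^p)^{1/p}$ for all finite families $u_j\in\mathcal X$. It has non-trivial type if this holds for some $p>1$.*

Symmetrization gives Maurey's estimate [22]: if $u_1,\dots,u_n$ are independent draws from a distribution on finitely many vectors of norm at most $R$, then

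$$\mathbb E\Big\|\frac1n\sum_ju_j-\mathbb Eu_1\Big\|\le 2TRn^{-1/q}. \tag{3}$$

We shall also use the following two results.

**Theorem 1.** *[19] A space fails to have non-trivial type if and only if it contains a $(1+\delta)$-isomorphic copy of $\ell_1^n$ for every $n$ and every $\delta>0$.*

**Theorem 2.** *[5] Let $S$ be an operator from $\ell_1^m$ to a Hilbert space, and $1\le l\le m$. There is a subspace of codimension less than $l$ on which $\|S\nu\|\le C\|S\|\,(\log(1+m/l)/l)^{1/2}\,|\nu|_1$.*

**Examples:**

1. By Theorem 1, uniformly smooth spaces and uniformly convex spaces have non-trivial type. This covers the setting of [8], and the property survives any equivalent renorming.
2. For $d\ge2$, the following have type 2 with $T\le C\sqrt{\log d}$: the space $\ell_\infty^d$, an $\ell_\infty$-sum of $d$ Hilbert spaces, and the $d\times d$ matrices under the operator norm. These are the data spaces of the $\ell_1$-SVM, of multiple kernel learning, and of trace-norm classification. None is smooth.

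## 3 Sparse Hard-Margin Classification in Banach Spaces

Let $x_1,\dots,x_m\in\mathcal X$ have norm at most $R$ and labels $y_i=\pm1$, with both labels present. Put

$$Z\lambda=\sum_i\lambda_iy_ix_i,\qquad \Lambda=\Big\{\lambda\in\mathbb R^m_+:\sum_{y_i=1}\lambda_i=\sum_{y_i=-1}\lambda_i=\tfrac12\Big\}.$$

The signed margin of a functional $f\ne0$, with its best offset, is

$$\operatorname{mar}(f)=\frac{\min_{y_i=1}f(x_i)-\max_{y_i=-1}f(x_i)}{2\|f\|}=\min_{\mu\in\Lambda}\frac{f(Z\mu)}{\|f\|}. \tag{4}$$

We assume that $\gamma=\max_f\operatorname{mar}(f)$ is positive. By (4), $\gamma\le\|Z\lambda\|\le R$ for all $\lambda\in\Lambda$.

**Definition 3.** *A $k$-term classifier is a non-zero functional $f\in J(Z\lambda)$, where $\lambda\ge0$, $\sum_i\lambda_iy_i=0$, and at most $k$ of the $\lambda_i$ are non-zero.*

This is the form (1) with $k$ terms and with the usual constraints on the coefficients.

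### 3.1 A Program with Random Thresholds

Fix $0<\varepsilon\le1$ and $1\le k\le m$, and set $\beta=\varepsilon^{-1}\log(em/k)$. Let $\theta_1,\dots,\theta_m$ be independent, with density

$$\frac{\beta e^{-\beta(t-1)}}{1-e^{-\beta\varepsilon}},\qquad 1\le t\le1+\varepsilon. \tag{5}$$

**Random-Threshold Optimization for the Banach Linear Classifier**

$$\min_{f\in\mathcal X^*,\,b\in\mathbb R}\ \tfrac12\|f\|^2\qquad\text{s.t.}\quad y_i(f(x_i)+b)\ge\theta_i,\quad i=1,\dots,m. \tag{6}$$

With all $\theta_i=1$ this is the dual-domain program of [8]. The next lemma is the known exact Representer theorem, in the form we need.

**Lemma 1.** *For every $\theta\in[1,1+\varepsilon]^m$, program (6) has a solution. Every solution satisfies*

$$\|f\|\le(1+\varepsilon)/\gamma,\qquad |b|\le R\|f\|,\qquad \operatorname{mar}(f)\ge\gamma/(1+\varepsilon).$$

*There is $\lambda\ge0$ with $\sum_i\lambda_iy_i=0$ such that, for every solution, $f\in J(Z\lambda)$ and $\lambda_i=0$ whenever the $i$-th constraint is slack.*

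*Proof.* Rescaling the optimal hyperplane gives a feasible point with $\|f\|=(1+\varepsilon)/\gamma$. Since both labels occur, every feasible point has $f\neq0$, $|b|\le R\|f\|$ and $\operatorname{mar}(f)\ge1/\|f\|$.

Let $Y=\operatorname{span}\{x_i\}$. By Hahn–Banach, the solutions of (6) are the norm-preserving extensions of the solutions over $Y^*\times\mathbb R$, and these exist by compactness. A finite convex objective with affine constraints has a Kuhn–Tucker vector $\lambda$, valid for all solutions [24, Section 28]. Stationarity in $b$ gives $\sum_i\lambda_iy_i=0$. Stationarity in $f$ says that $Z\lambda$ is a subgradient of $\frac12\|\cdot\|^2$ at $f|_Y$, which means $f(Z\lambda)=\|f\|^2=\|Z\lambda\|^2$. The remaining assertion is complementary slackness. ∎

### 3.2 Counting the Active Constraints

We must show that few constraints are tight. The argument applies to any convex objective, so we give it in that generality.

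Let $K\subset\mathbb R^m$ be compact, convex and symmetric, with support function $h(a)=\max_{v\in K}a\cdot v$. Suppose that for all indices $i_1,\dots,i_n$, repetitions allowed, and all $a\in\mathbb R^n$,

$$\mathbb E\,h\Big(\sum_j\sigma_ja_je_{i_j}\Big)\le A|a|_p. \tag{7}$$

In particular $|v_i|\le A$ on $K$. Write $K_I$ for the projection of $K$ onto the coordinates in $I$.

**Lemma 2.** *If $|I|=n\ge1$, then $\operatorname{vol}_n(K_I)\le(6An^{-1/q})^n$.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^I$. Conditioning on the moduli $|g_i|$ and applying (7) gives $\mathbb Eh(g)\le A\,\mathbb E|g|_p\le An^{1/p}$. Urysohn's inequality states that

$$\operatorname{vol}(K_I)^{1/n}\le\operatorname{vol}(B_2^n)^{1/n}\,\mathbb Eh(g)/\mathbb E|g|_2.$$

Now use $\operatorname{vol}(B_2^n)^{1/n}\le\sqrt{2\pi e/n}$, $\mathbb E|g|_2\ge\sqrt{2n/\pi}$ and $\pi\sqrt e<6$. ∎

A union bound over all sets $I$ would be too costly. We replace it by an estimate for the Shtarkov sum [25] of an exponential family. For $v\in K$ and a word $s\in\{1,\dots,m\}^n$, put

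$$\pi_v(i)=\frac{e^{-\beta v_i}}{\sum_je^{-\beta v_j}},\qquad \pi_v(s)=\prod_{j=1}^n\pi_v(s_j),\qquad S_n=\sum_s\max_{v\in K}\pi_v(s).$$

The following bound does not involve $m$.

**Lemma 3.** $S_n\le\exp(16\beta An^{1/p})$.

*Proof.* Since $|v_i|\le A$, we have $S_1\le e^{2\beta A}$. Summing over the last letter shows that $S_n\le S_{n+1}$. We claim that

$$S_{2n}\le\exp(4\beta An^{1/p})\,S_n. \tag{8}$$

For each word $s$ of length $n$, choose a maximizer $v(s)$ of $\pi_v(s)$. For two such words put

$$W(s,t)=\max_v\pi_v(s)\pi_v(t),\qquad Q(s,t)=\pi_{v(s)}(s)\,\pi_{v(s)}(t),\qquad D(s,t)=h\Big(\sum_j(e_{s_j}-e_{t_j})\Big).$$

Summing over all pairs gives $\sum W=S_{2n}$ and $\sum Q=S_n$. By symmetry of $K$, the ratio $\pi_v(t)/\pi_v(s)$ lies between $e^{-\beta D}$ and $e^{\beta D}$ for every $v\in K$. Hence

$$W(s,t)\le e^{\beta D}\pi_{v(s)}(s)^2\le e^{2\beta D}Q(s,t).$$

Let $(s^\sigma,t^\sigma)$ be obtained by exchanging $s_j$ and $t_j$ whenever $\sigma_j=-1$. This leaves $W$ unchanged, and (7) gives $\mathbb ED(s^\sigma,t^\sigma)\le2An^{1/p}$. By Jensen's inequality,

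$$\mathbb EQ(s^\sigma,t^\sigma)\ge W(s,t)\exp(-4\beta An^{1/p}).$$

For each fixed $\sigma$ the exchange permutes the pairs $(s,t)$. Summing over the pairs therefore proves (8).

Finally, choose $r$ with $n\le2^r<2n$. As $p\le2$,

$$\log S_n\le2\beta A+4\beta A\sum_{j=0}^{r-1}2^{j/p}\le\Big(2+\frac4{1-2^{-1/2}}\Big)\beta An^{1/p}\le16\beta An^{1/p}.\qquad∎$$

Suppose now that $K$ contains a point with all coordinates at least $1+\varepsilon$. Let $\Phi:K\to\mathbb R$ be convex and lower semicontinuous. Among the minimizers of $\Phi$ on $\{v\in K:v\ge\theta\}$, let $v(\theta)$ be the one of least Euclidean norm, and put

$$I(\theta)=\{i:v_i(\theta)=\theta_i\}.$$

The map $v(\theta)$ is Borel. Indeed, it is the pointwise limit, as $N\to\infty$, of the unique minimizers of $\Phi+|\cdot|_2^2/N$. Each of these has a Borel graph, because the optimal value is lower semicontinuous in $\theta$.

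**Theorem 3.** *If $200A\log(em/k)\le\varepsilon k^{1/q}$ and the $\theta_i$ are drawn from (5), then $\mathbb P(|I(\theta)|\ge k)\le2^{-k}$.*

We sum over the possible determining sets in the manner of Clarkson and Shor [6]. The use of exponential shifts to limit ties is familiar from the graph decompositions of [21].

*Proof.* We first show that $I=I(\theta)$ and $\theta_I$ together determine $v=v(\theta)$. Let $v'\in K$ satisfy $v'_I=\theta_I$. The other constraints are slack at $v$, so $(1-\eta)v+\eta v'$ is feasible for small $\eta>0$. Convexity gives $\Phi(v')\ge\Phi(v)$, and in case of equality it gives $|v'|_2\ge|v|_2$. So $v$ is the unique least-norm minimizer of $\Phi$ on $\{v'\in K:v'_I=\theta_I\}$.

Fix $I$ with $|I|=n\ge k$, and fix a value $t$ of $\theta_I$. The event $I(\theta)=I$ is impossible unless $t\in K_I$. When it is possible, it forces $v(\theta)$ to equal one vector $v$, determined by $(I,t)$, whose coordinates are all at least $1$. It also forces $\theta_i<v_i$ for every $i\notin I$. Put

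$$u_i=e^{-\beta(v_i-1)}\in(0,1],\qquad M=\sum_{i=1}^mu_i,$$

so that $u_i=M\pi_v(i)$.

The $m$ normalizing constants in (5) contribute $(1-k/em)^{-m}\le e^k$. Hence the density of $\theta_I$ at $t$, multiplied by the conditional probability that $I(\theta)=I$, is at most

$$e^k\prod_{i\in I}\beta u_i\prod_{i\notin I}(1-u_i)\ \le\ e^k\beta^ne^{n-M}M^n\prod_{i\in I}\pi_v(i)\ \le\ e^k(e\beta)^n\,n!\,\max_{v'\in K}\prod_{i\in I}\pi_{v'}(i).$$

The last step uses $M^ne^{-M}\le n!$. Integrate over $t\in K_I$ using Lemma 2, and sum over $I$. Each set $I$ corresponds to $n!$ distinct words, so

$$\mathbb P(|I(\theta)|=n)\le e^k\big(6e\beta An^{-1/q}\big)^nS_n.$$

The hypothesis gives $\beta An^{-1/q}\le1/200$, and so $S_n\le e^{16n/200}$ by Lemma 3. Since $e^k\le e^n$,

$$\mathbb P(|I(\theta)|=n)\le\Big(\frac{6e^{2.08}}{200}\Big)^n\le4^{-n}.$$

Summing over $n\ge k$ completes the proof. ∎

### 3.3 Form of the Solution: A Sparse Representer Theorem

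**Theorem 4.** *(A Sparse Representer Theorem). Let $\mathcal X$ have type $p$ with constant $T$. Let $0<\varepsilon\le1$ and $k\le m$ satisfy*

$$k\ge\Big(\frac{800\,TR\log(em/k)}{\varepsilon\gamma}\Big)^q. \tag{9}$$

*Every solution $f$ of (6) has margin at least $\gamma/(1+\varepsilon)$. With probability at least $1-2^{-k}$, every solution is a $k$-term classifier:*

$$f\in J\Big(\sum_{i\in I}\lambda_iy_ix_i\Big),\qquad |I|<k,\quad\lambda_i\ge0,\quad\sum_{i\in I}\lambda_iy_i=0.$$

*Proof.* The margin bound is in Lemma 1. With $Y=\operatorname{span}\{x_i\}$, define

$$K=\big\{\big(y_i(f(x_i)+b)\big)_{i=1}^m:\ f\in Y^*,\ \|f\|\le2/\gamma,\ |b|\le2R/\gamma\big\}.$$

For $v\in K$, let $\Phi(v)$ be the least $\|f\|$ among the pairs in this definition that produce $v$. Then $\Phi$ is convex and lower semicontinuous. The rescaled optimal hyperplane gives a point of $K$ with all coordinates at least $1+\varepsilon$. The support function of $K$ is

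$$h(a)=\frac2\gamma\|Za\|+\frac{2R}\gamma\Big|\sum_ia_iy_i\Big|.$$

The type inequality and $|a|_2\le|a|_p$ give (7) with $A=4TR/\gamma$. Thus (9) is the hypothesis of Theorem 3.

By Lemma 1, all solutions of (6) obey the bounds that define $K$. Hence $v(\theta)$ comes from a solution of (6), and the multiplier $\lambda$ of Lemma 1 is supported on $I(\theta)$. Apply Theorem 3. ∎

**Corollary 1.** *In a space of type $p$, every separable sample has a classifier of margin at least $(1-\varepsilon)\gamma$ whose number of terms is at most (2).*

*Proof.* If the integer (2) is at most $m$, apply Theorem 4. Otherwise apply Lemma 1. ∎

In the three non-smooth spaces of Example 2, this gives $O\big((R/\varepsilon\gamma)^2\log d\,\log^2m\big)$ support vectors from a single convex program.

### 3.4 Uniformly Smooth Spaces

Under the smoothness assumption of [8], the dependence on $m$ can be removed. Let $j(u)$ be the unit functional that norms $u\ne0$. Uniform smoothness provides $\tau\in(0,1)$ such that

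$$\|j(u)-j(u')\|\le\frac{\varepsilon\gamma}{2R}\qquad\text{whenever }\|u-u'\|\le\tau\|u\|. \tag{10}$$

The greedy analysis relies on steps of relative length about $\tau$, and yields a number of terms polynomial in $1/\tau$. We show that a power of $\log(1/\tau)$ is enough. The proof combines (3) with a concave penalty, a familiar way of inducing sparsity [3].

**Theorem 5.** *Let $\mathcal X$ be uniformly smooth and of type $p$ with constant $T$. Let $0<\varepsilon\le1$ and $B=TR/(\varepsilon\gamma)$. There is a $k$-term classifier of margin at least $(1-\varepsilon)\gamma$ with*

$$k\le C_p\,B^q\log^{q+1}(2B/\tau),$$

*where $C_p$ depends only on $p$.*

*Proof.* Note that $B\ge1$. Choose a positive integer $N=O_p(\log(2B/\tau))$ with $2^N\ge16B(16BN)^q/\tau$. Put

$$\kappa=\frac{\varepsilon\gamma}{4N},\qquad n=\lceil(16BN)^q\rceil,\qquad\psi(t)=\kappa t\min\{N,\log_2(1/t)\},\qquad\psi(0)=0.$$

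Then $2TRn^{-1/q}\le\kappa/2$ and $8Rn2^{-N}\le\tau\gamma$. Let $\lambda$ minimize $\|Z\lambda\|+\sum_i\psi(\lambda_i)$ over $\Lambda$, and put $f=j(Z\lambda)$.

The function $\psi$ is $\kappa N$-Lipschitz on $[0,\frac12]$. Optimality along the segment from $\lambda$ to any $\mu\in\Lambda$ gives

$$f(Z\mu)-\|Z\lambda\|+\kappa N|\mu-\lambda|_1\ge0.$$

Hence $\operatorname{mar}(f)\ge\gamma-\varepsilon\gamma/2$.

Next fix a class and $t\in[2^{-N},\frac12]$. Let $r$ be the sum of those weights in the class that are at most $t$. We claim that $r<2nt$. Suppose not. Draw $n$ indices independently in proportion to these weights, and replace the weights by $r$ times the empirical distribution. By (3), some outcome moves $Z\lambda$ by at most $\kappa r/2$. The old weights carried a penalty of at least $\kappa r\log_2(1/t)$. Each new non-zero weight is at least $r/n\ge2t$, so the new penalty is at most $\kappa r(\log_2(1/t)-1)$. The objective has decreased, a contradiction.

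By the claim, each class has fewer than $4n$ weights in each interval $(2^{-l-1},2^{-l}]$, $1\le l<N$. Its weights of size at most $2^{-N}$ sum to less than $2n2^{-N}$. In each class, move these smallest weights onto a single index. The result $\lambda'\in\Lambda$ has at most $8nN$ non-zero entries, and

$$\|Z\lambda'-Z\lambda\|\le8Rn2^{-N}\le\tau\|Z\lambda\|.$$

By (4) and (10), $\operatorname{mar}(j(Z\lambda'))\ge\operatorname{mar}(f)-\varepsilon\gamma/2\ge(1-\varepsilon)\gamma$. ∎

For $L^p$ with its usual norm, the greedy bounds are already at least this good. Theorem 5 gains when a space is much less smooth than its type suggests.

### 3.5 The Optimal Rate for Renormings of $L^p$

Theorem 4 loses a margin of order $k^{-1/q}\log(em/k)$. In many spaces the logarithm can be brought under the $q$-th root.

Call $\mathcal X$ *$(q,D)$-Hilbertian* if there is a real-linear map $U$ with $\|x\|\le\|Ux\|\le D\|x\|$ into one of the following:

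- a Hilbert space, when $q=2$;
- a complex interpolation space $[X_0,H]_{2/q}$, with $H$ a Hilbert space, when $q>2$.

Since $L^p=[L^1,L^2]_{2/q}$ for $1<p<2$, this includes every equivalent norm on a subspace of $L^p$, $1<p\le2$. The same holds for the Schatten classes.

**Theorem 6.** *If $\mathcal X$ is $(q,D)$-Hilbertian and $2\le k\le m$, there is a $k$-term classifier of margin at least*

$$\gamma-CDR\Big(\frac{\log(em/k)}k\Big)^{1/q}.$$

The proof sparsifies the weights *continuously* and then takes a fixed point. It is related to the existence of small-support equilibria in games of low rank [17].

*Proof.* Put $\alpha=2/q$. We first find an operator $S$ from $\ell_1^m$ to a Hilbert space with

$$\|S\|\le2DR,\qquad\|Z\nu\|\le(2DR|\nu|_1)^{1-\alpha}\|S\nu\|^\alpha. \tag{11}$$

If $q=2$, take $S=UZ$. Otherwise choose functions $F_j$ on the strip, admissible for the complex method, of norm at most $2DR$ and with $F_j(\alpha)=y_jUx_j$. Calderón's inequality [2, Lemma 4.3.2] provides probability measures $\omega_0,\omega_1$ on $\mathbb R$ such that every admissible $F$ satisfies

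$$\|F(\alpha)\|\le\Big(\int\|F(it)\|_{X_0}\,d\omega_0\Big)^{1-\alpha}\Big(\int\|F(1+it)\|_H\,d\omega_1\Big)^\alpha.$$

Let $S\nu$ be the function $t\mapsto\sum_j\nu_jF_j(1+it)$ in $L^2(\omega_1;H)$, regarded as a real Hilbert space. Then (11) follows by Cauchy–Schwarz.

Apply Theorem 2 with $l=\lfloor k/2\rfloor$. By (11), there is a subspace $E\subset\mathbb R^m$ of codimension less than $l$ such that

$$\|Z\nu\|\le\delta|\nu|_1\quad(\nu\in E),\qquad\delta=CDR\big(\log(em/k)/k\big)^{1/q}.$$

Let $P:\mathbb R^m\to\mathbb R^m/E$ be the quotient map. Triangulate the polytope $P\Lambda$ without new vertices. Lift each of its vertices to a vertex of $\Lambda$, and extend affinely over each simplex. Composing with $P$ gives a continuous map $s:\Lambda\to\Lambda$ with $s(\mu)-\mu\in E$. Each simplex has at most $l$ vertices, and each vertex of $\Lambda$ has two non-zero entries. Therefore $s(\mu)$ has at most $k$ non-zero entries, and $\|Zs(\mu)-Z\mu\|\le2\delta$.

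Let $Y=\operatorname{span}\{x_i\}$. On $\Lambda\times B_{Y^*}$ consider the correspondence

$$(\mu,f)\ \mapsto\ \operatorname*{argmin}_{\mu'\in\Lambda}f(Z\mu')\ \times\ \operatorname*{argmax}_{f'\in B_{Y^*}}f'(Zs(\mu)).$$

It has closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point $(\mu,f)$. Put $w=Zs(\mu)$. Then $f(w)=\|w\|\ge\gamma$ and $\|f\|=1$, so a Hahn–Banach extension of $\|w\|f$ is a $k$-term classifier. By (4), its margin is $f(Z\mu)\ge\gamma-2\delta$. ∎

### 3.6 Construction of Hard Samples

The lower bounds place the optimal $w$ at a corner of the norm that no short combination of the data can reach. They hold even if the coefficients may have arbitrary signs.

**Lemma 4.** *Let $V$ be an $n$-dimensional normed space and $0<\rho\le1$. Let $u_1,\dots,u_{m-1}$ lie in its unit ball, with $\min_j\varphi(u_j)\le-\rho$ for every unit $\varphi\in V^*$. Suppose $\mathcal X$ contains $(1+\delta)$-isomorphic copies of $\mathbb R\oplus_1V$ for all $\delta>0$. Then $\mathcal X$ contains a sample of size $m$, with $R=2$ and $\gamma>\frac14-\frac\rho{20}$, such that*

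$$\operatorname{mar}(f)<\tfrac14-\tfrac\rho3$$

*whenever $f\in J(w)$ and $w\ne0$ is a linear combination of at most $n$ sample points.*

*Proof.* Work first in $\mathbb R\oplus_1V$. Take the positive points $(\frac14,u_j)$ and one negative point $(-\frac14,0)$. Move each point by less than $\rho/20$ so that $(1,0)$ lies in the span of no $n$ of them. A generic perturbation does this, since the dimension is $n+1$. All norms are below $2$, and the first coordinate functional has margin greater than $\frac14-\frac\rho{20}$.

A non-zero combination $w=(t,u)$ of at most $n$ points has $u\ne0$. If a unit functional $(a,\varphi)$ norms $w$, then $|a|\le1$, $\|\varphi\|\le1$ and $at+\varphi(u)=|t|+\|u\|$. This forces $\|\varphi\|=1$, so $\varphi(u_j)\le-\rho$ for some $j$. By (4), the margin is at most $\frac14-\frac\rho2+\frac\rho{20}<\frac14-\frac\rho3$.

The bounds on $R$ and $\gamma$ persist under all sufficiently close norms. So does the margin bound. Otherwise, along a sequence of norms converging to the given one, there would be unit vectors $w$, each spanned by $n$ of the points, with unit norming functionals of margin at least $\frac14-\frac\rho3$. A finite union of subspaces is closed, so a convergent subsequence would contradict the previous paragraph.

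We may therefore transfer the sample to a subspace of $\mathcal X$. An element of $J(w)$, restricted to that subspace, keeps its norm and still norms $w$. ∎

**Theorem 7.**

*i) Suppose $\mathcal X$ does not have non-trivial type. For every $n$ there is a sample of size $2n+1$, with $R=2$ and $\gamma>1/5$, that no $n$-term classifier separates.*

*ii) For $1<p\le2$ there is a smooth, strictly convex space $\mathcal X_p$, $2$-isomorphic to $\ell_p$, with the following property. Whenever $m>5k$, it contains a sample of size $m$, with $R=2$ and $\gamma>1/5$, on which every $k$-term classifier has margin at most*

$$\gamma-c\min\Big\{1,\Big(\frac{\log(em/k)}k\Big)^{1/q}\Big\}.$$

*Proof.* (i) By Theorem 1, Lemma 4 applies with $V=\ell_1^n$, the points $\pm e_1,\dots,\pm e_n$, and $\rho=1$. Every $n$-term classifier then has negative margin.

(ii) Let $\mathcal X_p$ be the $\ell_p$-sum of the spaces $\mathbb R\oplus_{1+1/j}\ell_p$, $j\ge1$. It is smooth, strictly convex and $2$-isomorphic to $\ell_p$. It contains $\mathbb R\oplus_1\ell_p$ with distortion arbitrarily close to $1$. Put

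$$s=\min\{k,\lfloor\log_5((m-1)/k)\rfloor\}\ge1,\qquad r=\lceil k/s\rceil,\qquad V=\ell_p^{rs}.$$

Split the coordinates of $V$ into $r$ blocks of size $s$. In the unit sphere of each block choose a $\frac12$-net of at most $5^s$ points. This uses at most $r5^s\le k5^s\le m-1$ points, and we repeat some to obtain exactly $m-1$.

A unit functional on $V$ has norm at least $r^{-1/q}$ on some block. So Lemma 4 applies with $n=rs\ge k$ and

$$\rho=\tfrac12r^{-1/q}\ge\tfrac12(s/2k)^{1/q}.$$

The loss of margin exceeds $\rho/3-\rho/20>\rho/4$, and $s\ge c\min\{k,\log(em/k)\}$. ∎

Part (ii) matches Theorem 6 up to a constant for $\log m\le k<m/5$. It also shows that the exponent $q$ in (9) is optimal, and that some dependence on $m$ is unavoidable even for one smooth renorming of Hilbert space. In particular, the $m$-independent rate (3) for the value of the margin fails for the classifier.

**Corollary 2.** *For a real Banach space $\mathcal X$, the following are equivalent.*

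*a) $\mathcal X$ has non-trivial type.*

*b) There is a constant $L$ such that, for every $0<\varepsilon\le1$, every separable sample has a classifier of margin at least $(1-\varepsilon)\gamma$ with at most $(LR\log(em)/\varepsilon\gamma)^L$ terms.*

*c) For some $n$, every sample of size $2n+1$ with $\gamma\ge R/10$ is separated by an $n$-term classifier.*

*Proof.* Corollary 1 gives (a)⇒(b). Taking $\varepsilon=\frac12$ and $n$ large gives (b)⇒(c). Theorem 7(i) gives (c)⇒(a). ∎

## 4 Discussion

The existence of an expansion over the data requires no assumption on the Banach space. We have shown that the existence of a short expansion with nearly optimal margin requires exactly non-trivial type. In such spaces, randomizing the thresholds of the hard-margin program leaves polylogarithmically many support vectors. Uniform smoothness serves to remove the remaining dependence on the sample size.

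Some questions remain open. Over general spaces of type $p$, the worst-case loss of margin with $k$ terms lies between the orders $k^{-1/q}\log^{1/q}(em/k)$ and $k^{-1/q}\log(em/k)$. We have closed this gap only for the class of Section 3.5. Is the smaller order always attainable? What is the correct power of $\log(1/\tau)$ in Theorem 5? Finally, Theorem 4 needs only one convex program, whereas Theorems 5 and 6 rest on a non-convex minimization and a fixed point. Can their classifiers be computed as efficiently?
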